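# Direction Identification and Minimax Estimation in High Dimensional Sparse Regression with Endogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauvenier and Van Bellegem estimate the direction of an $s$-sparse vector of $p$ regression coefficients at the minimax rate, given exogenous covariates and a good initial vector. We remove both requirements. Every covariate may be endogenous, with an approximately $r$-sparse first stage among $q$ instruments. The exogenous rate remains attainable once $n\gtrsim s\log(ep/s)+r\sqrt s\log q$, whereas earlier guarantees need $n\gg rs$. When instruments are numerous, no estimator is consistent below a constant multiple of this sample size. A polynomial-time estimator is consistent above it. Polynomial time also suffices for the minimax rate if, up to logarithms, $n$ exceeds $\min(r,s)^2$. A lower bound for low-degree polynomials indicates that this last condition is needed.

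**Keywords:** High-dimensional model, sparsity, instrumental variables, generalized eigenvalue problem, minimax estimation.

**JEL Codes:** C13, C26, C55

## 1 Introduction

Two estimation problems meet in this paper. The first is to recover the direction $\phi^\star=\beta/\|\beta\|_2$ from $n$ observations of

$$Y=X^\top\beta+U,\qquad \mathbb E(ZU)=0,\qquad \|\beta\|_0\le s, \tag{1.1}$$

where $X\in\mathbb R^p$ holds the covariates and $Z\in\mathbb R^q$ the instruments. The second is to learn the *first stage*

$$X=\Pi^\top Z+V,\qquad \mathbb E(ZV^\top)=0, \tag{1.2}$$

where each column of $\Pi$ has about $r$ relevant entries. Both $p$ and $q$ may be far larger than $n$. We ask how much of the second problem has to be solved in order to solve the first.

When $Z=X$ the second problem disappears. For that case, Sauvenier and Van Bellegem [2023] identify the direction through a generalized eigenvalue problem. Their Theorem 2 and Proposition 3 show that their sparse estimator, Loaded-RIFLE, attains the rate $(s\log(p/s)/n)^{1/2}$ if it starts close to $\phi^\star$. This rate is minimax [Raskutti, Wainwright, and Yu, 2011]. Other methods reach it from a cold start [Bellec, Lecué, and Tsybakov, 2018; Ndaoud, 2020], and for isotropic Gaussian designs even the constant is known [Su and Candès, 2016; Guo, Ghosh, Weng, and Maleki, 2024]. All these results assume exogeneity. Sauvenier and Van Bellegem leave instrumental variables to future work.

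Two main families of polynomial-time estimators allow many endogenous covariates. The first bounds the sup norm of the empirical moments [Gautier and Tsybakov, 2011; Belloni, Hansen, and Newey, 2022]. Its guarantees depend on a sensitivity constant. That constant has order $(sr)^{-1/2}$ when the columns of $\Pi$ are flat with disjoint supports, and the error bound is then $(sr\log q/n)^{1/2}$.

The second family plugs a lasso estimate of $\Pi$ into a second lasso [Lin, Feng, and Li, 2015; Zhu, 2018; Gold, Lederer, and Tao, 2020]. These analyses need the first-stage errors of $s$ covariates to be small in aggregate, so they too require $n\gg sr$. With a fixed number of endogenous covariates, Belloni, Chen, Chernozhukov, and Hansen [2012] need $r^2\log^2q=o(n)$, or $r\log q=o(n)$ after sample splitting.

We show that the critical sample size is $r\sqrt s$, up to logarithms. To our knowledge, neither its sufficiency nor its necessity was known. For instance, let $s=n^{0.8}$ and $r=n^{0.4}$, with $q$ polynomial in $n$. The guarantees above are then vacuous, while our first algorithm is minimax and runs in polynomial time. Table 1 compares the required sample sizes.

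| Estimator | Endogeneity | Consistency | Minimax rate | Polynomial time |
|---|---|---|---|---|
| Loaded-RIFLE, warm start | no | $s$ | $s$ | yes |
| Sup-norm moments | yes | $sr$ | bound loses $\sqrt r$ | yes |
| Two-stage lasso | yes | at least $sr$ | at least $sr$ | yes |
| **Algorithm 1** | yes | $s+r\sqrt s$ | $s+r^2$ | yes |
| **Algorithm 2, semidefinite** | yes | $s^2+r\sqrt s$ | $s^2+r\sqrt s$ | yes |
| **Algorithm 2** | yes | $s+r\sqrt s$ | $s+r\sqrt s$ | not claimed |
| **Lower bound** | yes | $s+r\sqrt s$ | $s+r\sqrt s$ | any estimator |

Table 1: Sample sizes, with logarithms omitted.

Section 2 sets out the model and Section 3 identifies the direction. Section 4 contains the algorithms, their rates and the lower bounds. Section 5 concludes. All proofs are in the Appendix.

## 2 Structural Model

We observe $n$ independent copies of $(Y,X,Z)$ satisfying (1.1), with $2\le p\le q$ and $\beta\ne0$. The direction space is $\Phi=\{m\beta:m\in\mathbb R\}$. Put

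$$\Sigma_Z=\mathbb E(ZZ^\top),\qquad G=\mathbb E(ZX^\top),\qquad g=\mathbb E(ZY),\qquad \Pi=\Sigma_Z^{-1}G .$$

Thus (1.2) is a linear projection and not an additional assumption. For integers $1\le s\le p$ and $1\le r\le q$, write

$$d=s\log(ep/s),\qquad \ell=\log(eq),\qquad \lambda=\sqrt{\ell/n}.$$

For a matrix $A$, we denote by $A_j$ its $j$th column, by $\|A\|$ its spectral norm, and by $\|A\|_{\max}$ its largest absolute entry. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$.

**Definition 1.** *Fix $\kappa\ge1$ and $\sigma,\upsilon>0$. The class $\mathcal P(s,r)$ consists of the laws satisfying (1.1), $\|\beta\|_2\ge\upsilon$, and the following conditions.*

1. *For all unit vectors $w$ and $v$, $\|w^\top Z\|_{\psi_2}\le\kappa$ and $\|v^\top X\|_{\psi_2}\le\kappa$. Also $\|U\|_{\psi_2}\le\kappa\sigma$.*
2. *$\Sigma_Z\succeq\kappa^{-1}I$, and the singular values of $\Pi$ lie in $[\kappa^{-1},\kappa]$.*
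3. *For every $j$, $\sum_{l=1}^q\min(|\Pi_{lj}|/\lambda,1)\le r$.*

*The subclass $\mathcal P_0(s,r)$ also requires $\|\Pi_j\|_0\le r$ for every $j$.*

Condition 3 is the capped-$\ell_1$ sparsity used by Zhang and Zhang [2014]. It covers exact sparsity and also allows many small coefficients. An exogenous covariate is included in $Z$ and has a first stage with one nonzero entry. The well-conditioned sub-Gaussian model of Sauvenier and Van Bellegem is the case $Z=X$, $\Pi=I$, $r=1$.

## 3 Identification of $\Phi$

**Theorem 1.** *Let $A\in\mathbb R^{q\times p}$ satisfy $v^\top A^\top Gv>0$ for all $v\neq0$, and put $h=A^\top g$. The pair $(hh^\top,A^\top G)$ has exactly one nonzero generalized eigenvalue, and its eigenspace is $\Phi$. If $\Pi$ has full column rank, then $A=\Pi$ is admissible and*

$$\Phi\setminus\{0\}=\operatorname*{argmax}_{\phi\ne0}\frac{(\phi^\top\Pi^\top g)^2}{\phi^\top\Pi^\top\Sigma_Z\Pi\phi}.$$

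This is the classical rank condition in eigenvalue form. For $Z=X$ it gives Theorem 1 of Sauvenier and Van Bellegem [2023]. For our purposes, its useful feature is that $A$ need not be close to $\Pi$. Only the positivity of $A^\top G$ is required.

## 4 Estimation under sparsity

### 4.1 Estimating the direction with imperfect instruments

Hats denote sample moments. Let $\xi=\hat g-\hat G\beta$ be the sample mean of $ZU$. Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ largest absolute entries of $x$. Define

$$\mathcal C=\{v\in\mathbb R^p:\|v\|_1\le3\sqrt s\|v\|_2\},\qquad \mu=\kappa^{-3},\qquad \tau=\mu/96 .$$

Condition 2 gives $\Pi^\top G\succeq\mu I$. For a matrix $A$ and a number $\varrho\ge0$, consider the convex program

$$\hat b\in\operatorname*{argmin}_{b\in\mathbb R^p}\Big\{\|A^\top(\hat g-\hat Gb)\|_{(s)}+\varrho\sqrt s\,\|\hat g-\hat Gb\|_\infty+\frac{\tau}{\sqrt s}\|b\|_1\Big\}. \tag{4.1}$$

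The estimator $\hat\phi(A,\varrho)$ keeps the $s$ largest absolute entries of $\hat b$ and is normalized to unit length. If $\hat b=0$, it is the first basis vector.

**Proposition 1.** *Suppose that some matrix $B$ satisfies*

$$\max_j\|B_j-A_j\|_1\le\varrho\qquad\text{and}\qquad v^\top B^\top\hat Gv\ge\frac\mu8\|v\|_2^2\quad\text{for all }v\in\mathcal C .$$

*Then*

$$\|\hat\phi(A,\varrho)-\phi^\star\|_2\le\frac{8}{\tau\|\beta\|_2}\Big(\|B^\top\xi\|_{(s)}+2\varrho\sqrt s\,\|\xi\|_\infty\Big).$$

Program (4.1) uses the moments of both families described in the Introduction. The matrix $A$ may itself fail the rank condition. It is enough that an unknown matrix $B$, close to $A$ in columnwise $\ell_1$ distance, satisfies it. A direction missed by the constructed instruments $A^\top Z$ is then detected by some raw instrument. The underlying Hölder inequality is familiar from the analysis of the debiased lasso [Zhang and Zhang, 2014].

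### 4.2 Algorithms

Let $C_0\ge1$ be the constant of Lemma 2, which depends only on $\kappa$, and set $\rho=64\kappa C_0r\lambda$. Both algorithms start from the Dantzig selector [Candès and Tao, 2007]:

$$\tilde\Pi_j\in\operatorname*{argmin}\{\|w\|_1:\|\hat G_j-\hat\Sigma_Zw\|_\infty\le C_0\lambda\},\qquad j=1,\dots,p. \tag{4.2}$$

**Algorithm 1** (Augmented moments)

*Input:* the sample and $s,r,\kappa$.

1. Compute $\tilde\Pi$ by (4.2).
2. Solve (4.1) with $A=\tilde\Pi$ and $\varrho=\rho$.

*Output:* $\hat\phi(\tilde\Pi,\rho)$.

**Algorithm 2** (Repaired instruments)

*Input:* the sample, divided into two halves, and $s,r,\kappa$.

1. On the first half, compute $\tilde\Pi$ by (4.2).
2. On the same half, find a matrix $A$ with $\|A\|\le2\kappa$, $\max_j\|A_j-\tilde\Pi_j\|_1\le2\rho$, and
$$v^\top A^\top\hat Gv\ge\frac\mu2\|v\|_2^2\quad\text{for all }v\in\mathcal C. \tag{4.3}$$
If there is none, set $A=0$.
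3. On the second half, solve (4.1) with this $A$ and $\varrho=0$.

*Output:* $\hat\phi(A,0)$.

The *semidefinite version* of Algorithm 2 replaces (4.3) by the existence of a symmetric matrix $M$ with

$$M\succeq\frac{3\mu}4I,\qquad \|A^\top\hat G-M\|_{\max}\le\frac{\mu}{36s}. \tag{4.4}$$

Algorithm 1 and the semidefinite version consist of convex programs solvable in polynomial time. We make no such claim for (4.3). Neither algorithm needs an initial vector or the noise level.

Split-sample instruments go back to Angrist and Krueger [1995]. Choosing a weight matrix from a set that contains the population one follows Javanmard and Montanari [2014].

### 4.3 Consistency and rates of convergence

In this subsection $C$ depends only on $\kappa$.

**Theorem 2.** *Let $n\ge C(d+r\ell)$. For every law in $\mathcal P(s,r)$, with probability at least $1-1/p$, the output of Algorithm 1 satisfies*

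$$\|\hat\phi-\phi^\star\|_2\le C\frac{\sigma}{\|\beta\|_2}\left(\sqrt{\frac{s\log(ep/s)}n}+\frac{r\sqrt s\,\log(eq)}{n}\right). \tag{4.5}$$

The first term dominates when $n\ge r^2\ell^2/\log(ep/s)$. Exogenous covariates are a special case.

**Corollary 1.** *If $Z=X$ and $n\ge Cd$, then with probability at least $1-1/p$, Algorithm 1 with $r=1$ has error at most $C\sigma\|\beta\|_2^{-1}\sqrt{d/n}$.*

This recovers the rate of Loaded-RIFLE with at most $s$ selected covariates and no warm start. As noted in the Introduction, that special case was already within reach of other methods. The new content of Theorem 2 is the endogenous case.

Repairing the instruments removes the second term of (4.5) as soon as $r\sqrt s\,\ell/n$ is below a constant.

**Theorem 3.** *Let $n\ge C(d+r\sqrt s\,\ell)$. For every law in $\mathcal P(s,r)$, with probability at least $1-1/p$, the output of Algorithm 2 satisfies*

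$$\|\hat\phi-\phi^\star\|_2\le C\frac{\sigma}{\|\beta\|_2}\sqrt{\frac{s\log(ep/s)}n}.$$

*If also $n\ge Cs^2\log(ep)$, the same holds for the semidefinite version.*

This error bound involves neither $r$ nor $q$. The classes increase with $r$, so Algorithm 2 may simply be run with the largest $r$ that the theorem allows.

### 4.4 Lower bounds

In this subsection $\kappa\ge100$, $s\ge2$, and $c,C>0$ are absolute constants.

**Theorem 4.** *Let $\hat\phi$ be any estimator.*

*(a) If $p\ge Cs$, there is a law in $\mathcal P_0(s,1)$ under which, with probability at least $1/2$,*

$$\|\hat\phi-\phi^\star\|_2\ge c\min\Big(1,\frac\sigma\upsilon\sqrt{d/n}\Big).$$

*(b) Let $r\ge C\log(es)$ and $q\ge\max\{2p,(r\sqrt s)^3\}$. If $n\le r\sqrt s\,\ell/2$, there is a Gaussian law in $\mathcal P(s,r)$ under which, with probability at least $2/5$,*

$$\|\hat\phi-\phi^\star\|_2\ge\frac{\sigma}{\sqrt{\upsilon^2+\sigma^2}} .$$

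*If $n\le r\sqrt{s\ell}/48$, this law can be chosen in $\mathcal P_0(s,r)$.*

Part (a) is the standard bound of Raskutti et al. [2011], restated for the direction. Part (b) shows that the sample size in Theorem 3 is optimal up to a constant for $\mathcal P(s,r)$, and up to a factor $\sqrt\ell$ under exact sparsity. The transition is abrupt. At a fixed signal-to-noise ratio, the minimax error over $\mathcal P(s,r)$ drops from a constant to the exogenous rate as $n$ crosses the order $r\sqrt s\,\ell$.

The proof of (b) uses a mixture of Gaussian covariance structures, as in Cai and Guo [2017]. An expander graph makes the large first-stage coefficients cancel in one direction. The coefficients that identify this direction are scattered so thinly that they cannot be detected.

Above the threshold, our polynomial-time bounds fall short of the minimax rate only when $n\lesssim\min(r,s)^2$, up to logarithms. The last result concerns that range.

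**Theorem 5.** *Let $K\ge1$, $r\ge2$, $p\ge s^2$, $q\ge p+n^2$, and*

$$r\sqrt{s\ell}\le n\le\min\{r^2\ell,(s-1)^2/K\}.$$

*There are a law $P_0\in\mathcal P(s,r)$, a prior on $\mathcal P(s,r)$, and a number $\eta$ with $r\sqrt{s\ell}/(2n\sqrt K)\le\eta\le1$, such that the following hold.*

1. *Every direction under the prior is at distance at least $\sigma\eta/\sqrt{\upsilon^2+\sigma^2\eta^2}$ from that of $P_0$.*
2. *Every polynomial $f$ of the sample with degree $D\le\min(K,n)$ satisfies*
$$(\mathbb E_{\rm prior}f-\mathbb E_{P_0}f)^2\le\frac{32D}K\operatorname{Var}_{P_0}(f).$$

An estimator with error below half the distance in item 1 would distinguish the two hypotheses. By item 2, polynomials of degree $o(K)$ cannot separate them. Taking $K$ to be a power of $\ell$ suggests that efficient estimators must pay the second term of (4.5) in this range, up to logarithms.

Such a bound is customary evidence of hardness [Kunisky, Wein, and Bandeira, 2019]. It is not a proof for all polynomial-time algorithms. The construction borrows the idea of a hidden negative sparse spike from Buhai, Ding, and Tiegel [2024] and Kelner, Koehler, Meka, and Rohatgi [2024].

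## 5 Conclusion

The minimax rate for the direction does not require exogeneity. With approximately $r$-sparse first stages and many instruments, it is attainable from a sample size of order $s\log(ep/s)+r\sqrt s\log q$, and this order cannot be lowered. The gain over $sr$ is possible because instruments only need to satisfy a rank condition, which demands less than estimating the first stage accurately in every sparse direction.

Three questions remain open. The first is to close the $\sqrt{\log q}$ gap under exact sparsity. The second is to find the threshold when there are fewer instruments than Theorem 4(b) assumes. The third is to prove a central limit theorem in the range $r\sqrt s\ll n\ll rs$.

## A Appendix

For an integer $k\ge1$, put $|v|_k=\|v\|_2+\|v\|_1/\sqrt k$. Sort the entries of $v$ by absolute value and cut them into consecutive blocks $v^{(i)}$ of size $k$. Since $\|v^{(i+1)}\|_2\le\|v^{(i)}\|_1/\sqrt k$,

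$$\sum_i\|v^{(i)}\|_2\le|v|_k,\qquad\text{and hence}\qquad x^\top v\le\|x\|_{(k)}|v|_k. \tag{A.1}$$

On $\mathcal C$ we have $|v|_s\le4\|v\|_2$.

### A.1 Proof of Theorem 1

Model (1.1) gives $g=G\beta$. Thus $h=M\beta$, where $M=A^\top G$ is invertible. The equation $hh^\top v=\nu Mv$ is therefore equivalent to $(h^\top v)\beta=\nu v$. For $\nu\ne0$ and $v\ne0$, it holds exactly when $v\in\Phi$ and $\nu=\beta^\top M\beta>0$.

If $A=\Pi$, then $M=\Pi^\top\Sigma_Z\Pi$ is positive definite. By Cauchy–Schwarz, $(\phi^\top M\beta)^2/(\phi^\top M\phi)\le\beta^\top M\beta$, with equality exactly on $\Phi\setminus\{0\}$. □

### A.2 Proof of Proposition 1

Define the seminorm $N(x)=\|A^\top x\|_{(s)}+\varrho\sqrt s\|x\|_\infty$. Hölder's inequality gives $\|(B-A)^\top x\|_{(s)}\le\varrho\sqrt s\|x\|_\infty$. Hence

$$\|B^\top x\|_{(s)}\le N(x)\le\|B^\top x\|_{(s)}+2\varrho\sqrt s\|x\|_\infty. \tag{A.2}$$

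Let $\Delta=\hat b-\beta$. Sparsity gives $\|\beta\|_1-\|\hat b\|_1\le2\sqrt s\|\Delta\|_2-\|\Delta\|_1$. By the triangle inequality and the optimality of $\hat b$,

$$N(\hat G\Delta)\le N(\xi)+N(\hat g-\hat G\hat b)\le2N(\xi)+2\tau\|\Delta\|_2-\frac{\tau}{\sqrt s}\|\Delta\|_1 .$$

If $\Delta\notin\mathcal C$, the right side is at most $2N(\xi)-\tau\|\Delta\|_2$. If $\Delta\in\mathcal C\setminus\{0\}$, then (A.1) and (A.2) give

$$N(\hat G\Delta)\ge\frac{\Delta^\top B^\top\hat G\Delta}{4\|\Delta\|_2}\ge\frac\mu{32}\|\Delta\|_2=3\tau\|\Delta\|_2 .$$

In both cases $\|\Delta\|_2\le2N(\xi)/\tau$.

The truncation $b'$ of $\hat b$ is a nearest $s$-sparse vector to $\hat b$, so $\|b'-\beta\|_2\le2\|\Delta\|_2$. Moreover $\|\hat\phi-\phi^\star\|_2\le2\|b'-\beta\|_2/\|\beta\|_2$, including when $b'=0$. Bounding $N(\xi)$ by (A.2) completes the proof. □

### A.3 Proofs of Theorems 2 and 3

#### A.3.1 Lemmas

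Here hats denote averages over any fixed subsample of size at least $n/3$.

**Lemma 1.** *Let $T\in\mathbb R^a$ and $T'\in\mathbb R^{a'}$ be functions of one observation. Suppose their unit linear forms have sub-Gaussian norms at most $\kappa_1$ and $\kappa_2$. Let $k\le a$, $k'\le a'$ and*

$$k\log(ea/k)+k'\log(ea'/k')\le t\le n.$$

*With probability at least $1-e^{-4t}$, for all $w$ and $v$,*

$$|w^\top(\hat{\mathbb E}-\mathbb E)(TT'^\top)v|\le C\kappa_1\kappa_2\sqrt{t/n}\;|w|_k|v|_{k'},$$

*where $C$ is absolute.*

*Proof.* For each pair of supports of sizes $k$ and $k'$, take $1/4$-nets of the two unit spheres. In total there are at most $(9ea/k)^k(9ea'/k')^{k'}\le e^{4t}$ pairs of net points.

For each pair, $(w^\top T)(v^\top T')$ has sub-exponential norm at most $\kappa_1\kappa_2$. By Bernstein's inequality [Vershynin, 2018, Section 2.8], its centered average exceeds $C\kappa_1\kappa_2\sqrt{t/n}$ in absolute value with probability at most $2e^{-9t}$. Take a union bound. Passing from the nets to all sparse unit vectors costs a factor of 2, and (A.1) extends the bound to all vectors. □

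**Lemma 2.** *There is $C_0\ge1$, depending only on $\kappa$, with the following property. Let $n\ge2(d+r\ell)$ and fix $A$ with $\|A\|\le2\kappa$. With probability at least $1-1/(2p)$, for all $w$ and $v$,*

$$\|\hat G-\hat\Sigma_Z\Pi\|_{\max}\le C_0\lambda,\qquad \|\xi\|_\infty\le C_0\sigma\lambda, \tag{A.3}$$

$$|w^\top(\hat\Sigma_Z-\Sigma_Z)w|\le C_0\sqrt r\,\lambda\,|w|_r^2, \tag{A.4}$$

$$\|A^\top\xi\|_{(s)}\le C_0\sigma\sqrt{d/n},\qquad |v^\top A^\top(\hat G-G)v|\le C_0\sqrt{d/n}\,|v|_s^2, \tag{A.5}$$

$$|w^\top(\hat G-G)v|\le C_0\Big(\sqrt{(d+\ell)/n}\,\|w\|_2+\lambda\|w\|_1\Big)|v|_s, \tag{A.6}$$

$$\|A^\top(\hat G-G)\|_{\max}\le C_0\sqrt{\log(ep)/n}. \tag{A.7}$$

*Proof.* Apply Lemma 1 as follows, using $\mathbb E(ZV^\top)=0$ and $\mathbb E(ZU)=0$.

| Bound | $(T,T')$ | $(k,k')$ | $t$ |
|---|---|---|---|
| (A.3) | $(Z,V)$ and $(Z,U)$ | $(1,1)$ | $2\ell$ |
| (A.4) | $(Z,Z)$ | $(r,r)$ | $2r\ell$ |
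| (A.5) | $(A^\top Z,U)$ and $(A^\top Z,X)$ | $(s,1)$ and $(s,s)$ | $2d$ |
| (A.6) | $(Z,X)$ | $(\lceil d/\ell\rceil,s)$ | $2\ell\lceil d/\ell\rceil$ |
| (A.7) | $(A^\top Z,X)$ | $(1,1)$ | $2\log(ep)$ |

Note that $\lceil d/\ell\rceil\le s\le q$. In each of the seven applications $t\ge\log(ep)$, so each fails with probability at most $1/(50p)$. □

**Lemma 3.** *If $n\ge Cr\ell$ and (A.3) and (A.4) hold, then $\max_j\|\tilde\Pi_j-\Pi_j\|_1\le\rho$.*

*Proof.* Let $w=\tilde\Pi_j-\Pi_j$. By (A.3), $\Pi_j$ is feasible in (4.2). Hence $\|\tilde\Pi_j\|_1\le\|\Pi_j\|_1$ and $\|\hat\Sigma_Zw\|_\infty\le2C_0\lambda$.

At most $r$ entries of $\Pi_j$ have absolute value at least $\lambda$, and the others have $\ell_1$ norm at most $r\lambda$. It follows that

$$\|w\|_1\le2\sqrt r\|w\|_2+2r\lambda .$$

If $\|w\|_2\le\sqrt r\lambda$, then $\|w\|_1\le4r\lambda\le\rho$. Otherwise $\|w\|_1\le4\sqrt r\|w\|_2$, and (A.4) gives $w^\top\hat\Sigma_Zw\ge\|w\|_2^2/(2\kappa)$. Thus

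$$\|w\|_1^2\le32\kappa r\,w^\top\hat\Sigma_Zw\le64\kappa C_0r\lambda\|w\|_1 .\qquad\square$$

#### A.3.2 Proof of Theorem 2 and Corollary 1

Apply Lemma 2 with $A=\Pi$. Since $\Pi^\top G\succeq\mu I$ and $n\ge Cd$, (A.5) gives

$$v^\top\Pi^\top\hat Gv\ge\frac\mu2\|v\|_2^2\qquad\text{for all }v\in\mathcal C. \tag{A.8}$$

By Lemma 3, Proposition 1 applies to $\hat\phi(\tilde\Pi,\rho)$ with $B=\Pi$. The noise bounds in (A.3) and (A.5) yield (4.5), because $\rho\lambda=64\kappa C_0r\ell/n$.

For the corollary, $q=p$ and $\ell=\log(ep/s)+\log s\le2\sqrt s\log(ep/s)$. Hence $\sqrt s\,\ell\le2d$. The sample size condition of Theorem 2 therefore holds, and $\sqrt s\,\ell/n\le2\sqrt{d/n}$. □

#### A.3.3 Proof of Theorem 3

Work on the event of Lemma 2 for the first half, with $A=\Pi$. By Lemma 3 and (A.8), $\Pi$ is feasible in step 2.

If $n\ge Cs^2\log(ep)$, then (A.7) gives $\|\Pi^\top\hat G-\Pi^\top G\|_{\max}\le\mu/(72s)$. So $(A,M)=(\Pi,\Pi^\top G)$ is strictly feasible in the semidefinite version. Also, (4.4) implies (4.3), since $\|v\|_1^2\le9s\|v\|_2^2$ on $\mathcal C$.

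Let $A$ be the matrix selected by either version, and let $v\in\mathcal C$ be a unit vector. The vector $w=(A-\Pi)v$ satisfies

$$\|w\|_2\le3\kappa,\qquad \|w\|_1\le3\rho\|v\|_1\le9\rho\sqrt s .$$

Write $Av=\Pi v+w$. Apply (A.5) to the first part and the uniform bound (A.6) to the second. For some $C'$ depending only on $\kappa$,

$$|v^\top A^\top(\hat G-G)v|\le C'\left(\sqrt{\frac{d+\ell}n}+\frac{r\sqrt s\,\ell}n\right)\le\frac\mu4 .$$

With (4.3), this gives the population inequality $v^\top A^\top Gv\ge\mu\|v\|_2^2/4$ on $\mathcal C$.

Now condition on the first half, so that $A$ is fixed, and apply Lemma 2 to the second half. There, (A.5) gives $v^\top A^\top\hat Gv\ge\mu\|v\|_2^2/8$ on $\mathcal C$ and $\|A^\top\xi\|_{(s)}\le C_0\sigma\sqrt{d/n}$. Proposition 1 with $B=A$ and $\varrho=0$ gives the result. The two failure probabilities sum to at most $1/p$. □

### A.4 Proof of Theorem 4

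#### A.4.1 A Gaussian family

For $\Gamma\in\mathbb R^{q\times(p+1)}$ with $\|\Gamma\|\le1/2$, let $Q_\Gamma$ be the law of $n$ independent copies of

$$(Z,W)\sim\mathcal N\left(0,\begin{pmatrix}I_q&\Gamma\\ \Gamma^\top&I_{p+1}\end{pmatrix}\right).$$

Put $L_\Gamma=dQ_\Gamma/dQ_0$. Given a fixed matrix $\Pi^0$ with $\|\Pi^0\|\le2$, define the observations by the invertible linear map

$$X=(\Pi^0)^\top Z+(W_1,\dots,W_p)^\top,\qquad Y=\upsilon X_p+\sigma W_{p+1}. \tag{A.9}$$

Subscripts here denote coordinates, and $e_p$ is the last basis vector of $\mathbb R^p$.

**Lemma 4.** *(i) Suppose $\Gamma=[\Theta,(\Pi^0+\Theta)u]$ with $\|u\|_2\le1$. Then (A.9) has $\Sigma_Z=I$ and $\Pi=\Pi^0+\Theta$. With $\beta=\upsilon e_p+\sigma u$, it satisfies $\mathbb E(ZU)=0$ and Condition 1.*

*(ii) $\mathbb E_{Q_0}(L_\Gamma L_{\Gamma'})=\det(I-\Gamma^\top\Gamma')^{-n}$.*

*Proof.* (i) We have $U=\sigma(W_{p+1}-u^\top X)$, so $\mathbb E(ZU)=\sigma(\Pi u-\Pi u)=0$. Unit linear forms of $X$ have standard deviation at most 3, and $U$ has standard deviation at most $4\sigma$.

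(ii) Let $S,S'$ be the two covariance matrices. Then $S^{-1}+S'^{-1}-I\succ0$. For one observation, Gaussian integration gives

$$\det\big(S(S^{-1}+S'^{-1}-I)S'\big)^{-1/2}=\det\big(I-(S-I)(S'-I)\big)^{-1/2}.$$

Finally, $(S-I)(S'-I)$ is block diagonal with blocks $\Gamma\Gamma'^\top$ and $\Gamma^\top\Gamma'$, which have the same nonzero eigenvalues. □

#### A.4.2 Proof of part (a)

Take $Z\sim\mathcal N(0,I_q)$, let $X$ be its first $p$ coordinates, and let $U\sim\mathcal N(0,\sigma^2)$ be independent of $Z$. The sparse Varshamov–Gilbert lemma [Massart, 2007, Lemma 4.10] provides $(s-1)$-sparse unit vectors $u\perp e_p$ at mutual distance at least $1/2$. For $p\ge Cs$, their number is at least $\max(16,e^{c'd})$.

Put $\beta=\upsilon e_p+\delta u$ with $\delta=c''\sigma\sqrt{d/n}$. The pairwise Kullback–Leibler divergences are at most $2(c'')^2d$. The directions are at mutual distance at least $\delta/(2\sqrt{\upsilon^2+\delta^2})$. For small $c''$, Fano's inequality gives the claim. □

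#### A.4.3 Proof of part (b)

*Step 1: the visible coefficients.* Let $m=\lfloor\sqrt{s-1}\rfloor^2$, so that $s/4\le m<s$. Let $b\in\mathbb R^p$ equal $m^{-1/2}$ on the first $m$ coordinates and zero elsewhere.

Since $m$ is a square, the Margulis–Gabber–Galil construction gives an 8-regular multigraph on $m$ vertices whose nontrivial adjacency eigenvalues have modulus at most $5\sqrt2$ [Hoory, Linial, and Wigderson, 2006, Theorem 8.2]. Let $\Lambda$ be its normalized Laplacian. Let $\Pi^0$ have $\operatorname{diag}(\Lambda,I_{p-m})$ in its first $p$ rows and zeros below. Each column has at most 9 nonzero entries, and

$$\Pi^0b=0,\qquad \|\Pi^0\|\le2,\qquad \|\Pi^0v\|_2\ge\|v\|_2/9\quad\text{for }v\perp b .$$

*Step 2: the hidden coefficients.* Choose $\pi$ and $R$ according to the class:

- for $\mathcal P(s,r)$, take $\pi=1$ and $R=r\sqrt m$;
- for $\mathcal P_0(s,r)$, take $\pi=\min(1,3\sqrt{\ell/m})$ and $R=\lfloor r/(4\pi)\rfloor$.

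In both cases the hypotheses give

$$n\le R\ell,\qquad R\le r\sqrt s\le q^{1/3},\qquad R\pi\ge r/8 .$$

Set $\theta=1/(8\pi\sqrt{mR})$ and $\alpha^2=\theta^2\pi^2m=1/(64R)$.

Among the last $q-p$ rows, fix $R$ disjoint groups of size $H=\lfloor(q-p)/R\rfloor\ge q/(4R)$. Independently in each group, choose one *active* row uniformly. An active row $l$ of $\Theta$ equals $\theta x_l^\top$, where the first $m$ entries of $x_l$ are independent Bernoulli$(\pi)$ variables and the rest are zero. All other rows of $\Theta$ vanish.

Let $\mathcal E$ be the event that each row of $\Theta$ has at most $2m\pi$ nonzero entries, and each of its first $m$ columns has between $R\pi/2$ and $2R\pi$. This event is certain if $\pi=1$. If $\pi<1$, then $m\pi\ge9\ell$, and Chernoff's bounds give

$$\mathbb P(\mathcal E^c)\le Re^{-3\ell}+2se^{-r/64}. \tag{A.10}$$

*Step 3: membership in the class.* On $\mathcal E$, the row and column sums give

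$$\|\Theta\|\le\theta\sqrt{2m\pi\cdot2R\pi}=\tfrac14,\qquad \|\Theta b\|_2\ge\|\Theta b\|_1/\sqrt R\ge\tfrac1{16}.$$

Let $\Pi=\Pi^0+\Theta$ and write $v=zb+v_\perp$ with $v_\perp\perp b$. The two summands of $\Pi$ occupy different rows, so

$$\|\Pi v\|_2\ge\max\{\|v_\perp\|_2/9,\ |z|/16-\|v_\perp\|_2/4\}.$$

The singular values of $\Pi$ therefore lie in $[1/53,3]$.

For the first choice of $(\pi,R)$, the sum in Condition 3 is at most $9+R\theta/\lambda\le9+r/8\le r$. For the second, each column has at most $9+2R\pi\le9+r/2\le r$ nonzero entries.

Apply Lemma 4 with $u=\pm b$. Then $\Gamma=\Theta J^\top$ with $J^\top=[I_p,\pm b]$, and $\|\Gamma\|\le\sqrt2/4$. The resulting laws belong to the required class, with $\beta_\pm=\upsilon e_p\pm\sigma b$. Let $\bar Q_\pm$ be the corresponding mixtures of $Q_\Gamma$, with the prior conditioned on $\mathcal E$.

*Step 4: a bound on the determinant.* Fix the sign. Let $\Gamma,\Gamma'$ be two draws satisfying $\mathcal E$, with rows $\gamma_l,\gamma_l'$. Let $\mathcal I$ be the set of rows active in both, and put $B=\Gamma_{\mathcal I}\Gamma_{\mathcal I}'^\top$.

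We have $\|B\|\le1/8$, and $|\operatorname{tr}B^k|\le\|B\|_F^2\|B\|^{k-2}$ for $k\ge2$. Hence

$$-\log\det(I-\Gamma^\top\Gamma')=\sum_{k\ge1}\frac{\operatorname{tr}B^k}k\le\operatorname{tr}B+\|B\|_F^2\le\sum_{l\in\mathcal I}\big(\gamma_l^\top\gamma_l'+\|\Gamma\gamma_l'\|_2^2\big). \tag{A.11}$$

*Step 5: one common row.* Fix $\Gamma$ satisfying $\mathcal E$ and an active row $l$. Let $\gamma'=\theta Jx$, where $x$ is a fresh Bernoulli vector as in Step 2. We claim that

$$\mathbb E\exp\big(n\gamma_l^\top\gamma'+n\|\Gamma\gamma'\|_2^2\big)\le2e^{10n\alpha^2}\le2e^{\ell/6}. \tag{A.12}$$

The second inequality follows from $n\le R\ell$. If $\pi=1$, the first is immediate, since $\gamma'=\gamma_l$ and $\|\gamma'\|_2^2=2\alpha^2$.

Suppose $\pi<1$. Then $\theta^2=\alpha^2/(9\ell)$, so $4n\theta^2\le1$. Write $\gamma_l^\top\gamma'=\theta^2y^\top x$ with $y=(I+bb^\top)x_l$. The entries of $y$ lie in $[0,2]$ and sum to at most $4m\pi$. Using $e^z-1\le2z$ on $[0,1]$,

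$$\mathbb E\exp(2n\gamma_l^\top\gamma')\le\exp\Big(4n\theta^2\pi\sum_jy_j\Big)\le e^{16n\alpha^2}.$$

Next, let $F(x)=\|\Gamma\gamma'\|_2=\theta\|\Theta(I+bb^\top)x\|_2$. This function is convex and $(\theta/2)$-Lipschitz. Since $\|\Theta\|_F^2\le2\theta^2mR\pi$,

$$\mathbb EF^2\le\theta^2\big(\pi^2m/4+4\pi\|\Theta\|_F^2\big)\le\alpha^2/4+\theta^2/8\le\alpha^2 .$$

A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $z$ with probability at most $e^{-z^2/2}$ [Boucheron, Lugosi, and Massart, 2013, Theorem 6.10]. Thus $\mathbb P(F>\mathbb EF+z)\le e^{-2z^2/\theta^2}$, and

$$\mathbb Ee^{2nF^2}\le e^{4n\alpha^2}\,\mathbb Ee^{4n(F-\mathbb EF)_+^2}\le\frac{e^{4n\alpha^2}}{1-2n\theta^2}\le2e^{4n\alpha^2}.$$

The Cauchy–Schwarz inequality now gives (A.12).

*Step 6: conclusion.* Combine Lemma 4(ii) with (A.11), and then drop the restriction that $\Gamma'$ satisfies $\mathcal E$. Given $\Gamma$, the groups of $\Gamma'$ are independent, and each shares its active row with $\Gamma$ with probability $1/H$. By (A.12),

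$$1+\chi^2(\bar Q_\pm,Q_0)\le\mathbb P(\mathcal E)^{-2}\Big(1+\frac{2e^{\ell/6}}H\Big)^R\le\mathbb P(\mathcal E)^{-2}\exp(10q^{-1/6}).$$

Recall that $r\ge C\log(es)$ and $q\ge r^3$. For large $C$, (A.10) makes the right side at most $1+1/25$. Each $\bar Q_\pm$ is then within total variation distance $1/10$ of $Q_0$, so the two mixtures are within $1/5$ of each other.

Their directions are at distance $2\sigma/\sqrt{\upsilon^2+\sigma^2}$. Under one of the mixtures, and hence under one of its components, $\hat\phi$ errs by at least half this distance with probability at least $2/5$. □

### A.5 Proof of Theorem 5

*The laws.* In (A.9), let $\Pi^0$ have $I_p/4$ in its first $p$ rows and zeros below. Let $P_0$ correspond to $\Gamma=0$. It belongs to $\mathcal P(s,r)$ and has direction $e_p$. Put

$$m=s-1,\qquad R=\lfloor mr^2\lambda^2\rfloor,\qquad \eta=\sqrt{R/(Kn)} .$$

The hypotheses give $r\lambda\ge1$ and $m\le R\le n$. Since $R\ge sr^2\lambda^2/4$, the stated bounds on $\eta$ follow.

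Choose independent uniform subsets $S\subset\{1,\dots,p-1\}$ of size $m$ and $T\subset\{p+1,\dots,q\}$ of size $R$. Let $b=\mathbf 1_S/\sqrt m\in\mathbb R^p$ and $a=\mathbf 1_T/\sqrt R\in\mathbb R^q$, and let $\bar b\in\mathbb R^q$ be $b$ padded with zeros. Apply Lemma 4 with

$$\Theta=\tfrac14(a-\bar b)b^\top,\qquad u=\eta b,\qquad \Gamma=[\Theta,\eta a/4].$$

Here $\|\Gamma\|\le\sqrt3/4$. The matrix $4\Pi$ is an isometry that sends $b$ to $a$. For $j\in S$,

$$\|\Theta_j\|_1=\tfrac14\big(1+\sqrt{R/m}\big)\le r\lambda/2,$$

so the sum in Condition 3 is at most $1+r/2\le r$. These laws therefore lie in $\mathcal P(s,r)$. Item 1 follows from $\beta=\upsilon e_p+\sigma\eta b$.

*Hermite expansion.* Since (A.9) is linear, $f$ is a polynomial of degree at most $D$ in the sample of $(Z,W)$. Let $L_\Gamma^{(j)}$ be the Hermite component of $L_\Gamma$ of degree $j$. For $0\le z\le1$, the Ornstein–Uhlenbeck operator multiplies this component by $z^j$ and maps $L_\Gamma$ to $L_{z^2\Gamma}$. By Lemma 4(ii),

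$$\sum_jz^j\,\mathbb E_{Q_0}\big(L_\Gamma^{(j)}L_{\Gamma'}^{(j)}\big)=\det(I-z^2\Gamma^\top\Gamma')^{-n}.$$

Let $\Gamma,\Gamma'$ be independent draws from the prior, and let $c_k$ be the coefficient of $z^{2k}$ on the right. By Cauchy–Schwarz,

$$(\mathbb E_{\rm prior}f-\mathbb E_{P_0}f)^2\le\operatorname{Var}_{P_0}(f)\sum_{1\le k\le D/2}\mathbb E|c_k| . \tag{A.13}$$

*Bounding the coefficients.* Put $N=|S\cap S'|+|T\cap T'|$. The matrices $\Gamma$ and $\Gamma'$ share $N$ nonzero rows and at most $N+1$ nonzero columns. Restricting both to these rows and columns preserves the traces of all powers of $\Gamma^\top\Gamma'$, and hence its nonzero eigenvalues.

There are at most two such eigenvalues, because $\Gamma$ has rank at most two. Every entry of $\Gamma$ and $\Gamma'$ is at most $1/(4\sqrt{Kn})$ in absolute value. The eigenvalues therefore have modulus at most

$$\zeta=\frac{N(N+1)}{16Kn}\le\frac{N^2}{8Kn}.$$

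For $1\le k\le n$, it follows that

$$|c_k|\le\binom{2n+k-1}k\zeta^k\le\Big(\frac{3e}{8Kk}\Big)^kN^{2k}\le\Big(\frac kK\Big)^ke^N,$$

where the last step uses $N^{2k}\le(2k/e)^{2k}e^N$.

The moment generating function of a hypergeometric variable is at most that of the corresponding binomial [Hoeffding, 1963, Theorem 4]. Hence

$$\mathbb Ee^N\le\exp\Big((e-1)\Big(\frac{m^2}{p-1}+\frac{R^2}{q-p}\Big)\Big)\le e^{2(e-1)}<32 .$$

The sum in (A.13) is thus at most $32\sum_{k\ge1}(D/(2K))^k\le32D/K$. □
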